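\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbf{P}\left[#1\right]}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Resparsification Without the Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We add a referee to the resparsification game of \cite{Pac16,KPPS17}.
The referee may veto a move before its coin is flipped.
This keeps the matrix a $(1\pm\epsilon)$-approximation with certainty, and lets the adversary resample it down to $\Oh((d+\log(1/\delta))\epsilon^{-2})$ rows with probability $1-\delta$, in place of $\Oh(d\log(d/\delta)\epsilon^{-2})$.
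Our bound on the number of vetoes has a matching lower bound and contains the original theorem as a special case.
The method also gives a streaming sparsifier that never errs.
With high probability it keeps the optimal $\Oh(d\epsilon^{-2})$ rows in random order, and $\Oh(d\epsilon^{-2}\log\log n)$ rows in any order when the entries are polynomially bounded integers.
\end{abstract}

\section{Introduction}

Let $\bv{A}$ be a real $n\times d$ matrix with $n\gg d$.
A \emph{$(1\pm\epsilon)$-sparsifier} of $\bv{A}$ is a matrix $\tilde{\bv{A}}$, made of rescaled rows of $\bv{A}$, for which
\[
(1-\epsilon)\bv{A}^\top\bv{A}\preceq\tilde{\bv{A}}^\top\tilde{\bv{A}}\preceq(1+\epsilon)\bv{A}^\top\bv{A}.
\]
This note concerns sparsifiers obtained by sampling the same rows over and over, as happens in a stream.

Offline, independent sampling by leverage scores gives $\Oh(d\epsilon^{-2}\log d)$ rows \cite{SS11}.
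The barrier method gives $\Oh(d\epsilon^{-2})$ rows \cite{BSS12}, which is optimal for large $d$ \cite{ST18}.
Repeated sampling was suggested by Kelner and Levin \cite{KL13}.
Pachocki \cite{Pac16}, and then Kyng, Pachocki, Peng and Sachdeva \cite{KPPS17}, analyzed it as a game in which an adaptive adversary decides which row is sampled next.
Their theorem matches the first offline bound, and to our knowledge it is still the best known for the game.

Our main result, Theorem~\ref{thm:main}, is that resparsification can match the second bound.
Some change of rules is necessary for this (Proposition~\ref{prop:lower}), and we allow a referee to veto moves.
The referee does not choose rows, bias coins or change weights, and must decide before seeing the coin.
At oversampling rate $c$, the expected number of vetoes needed is $d\epsilon^{-2}\exp(-\Theta(c\epsilon^2))$.
For $c=\Theta(\epsilon^{-2})$ this gives sparsifiers of linear size.
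For $c=\Theta(\epsilon^{-2}\log d)$ the referee almost never acts, and we recover the theorem of \cite{Pac16,KPPS17}.

For streams, the game of \cite{Pac16,KPPS17} gives $\Oh(d\epsilon^{-2}\log d)$ rows.
Merge-and-reduce on top of online sampling brings the overhead over the offline size down to a power of an iterated logarithm, for graphs \cite{CWXZ25} and for matrices \cite{WWXZ26}.
Online sampling alone needs $\Omega(d\epsilon^{-2}\log n)$ rows even in random order \cite{GK19}.
Section~\ref{sec:stream} obtains a single factor $\log\log n$ in arbitrary order and no overhead in random order.
We do not reach $\Oh(d\epsilon^{-2})$ in arbitrary order.
Our algorithm also keeps a $d\times d$ matrix. That costs as much as $d$ dense rows, but dominates the memory if the rows are sparse.

Several ingredients are borrowed.
The two barriers come from \cite{BSS12} and their higher powers from \cite{ALO15}.
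Shifting a barrier to pay for a random step appears in \cite{LS15} and in the Online-BSS algorithm of \cite{CMP16}.
A determinantal proof of the offline bound is in \cite{RR26}, and per-coordinate reserves are familiar from discrepancy theory (e.g.\ \cite{BLV22}).
Discarding a few random signs, after seeing them, is used for vectors in \cite{SV26}.
What we add is a \emph{charge} carried by each row.
It shifts the barriers in proportion to the row's weight and disappears with the row, so that a row can be sampled any number of times.

\section{Preliminaries}

Throughout, $d\ge2$, $\epsilon\in(0,\frac12)$ and $\gamma:=\epsilon/4<\frac18$.
All rows are nonzero, and arithmetic is exact.
Until Section~\ref{sec:stream}, we normalize the rows $\bv{a}_1,\dots,\bv{a}_n\in\mathbb{R}^d$ so that $\sum_i\bv{a}_i\bv{a}_i^\top=\bv{I}$, and write $\tau_i:=\norm{\bv{a}_i}^2$ for their leverage scores.

We need three scalar inequalities.

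\begin{theorem}[Ville]\label{thm:ville}
If $Z_0,Z_1,\dots$ is a nonnegative supermartingale and $t>0$, then $\prob{\sup_kZ_k\ge t}\le\E Z_0/t$.
\end{theorem}

\begin{theorem}[Chernoff]\label{thm:chernoff}
Let $Z_1,\dots,Z_m$ take values in $[0,1]$.
Suppose that $\sum_i\E[Z_i\mid Z_1,\dots,Z_{i-1}]\le\mu$ surely, or that the $Z_i$ are negatively associated and $\sum_i\E Z_i\le\mu$.
Then $\prob{\sum_iZ_i\ge2\mu+t}\le e^{-t}$ for all $t\ge0$.
\end{theorem}

Both cases follow from $e^x\le1+2x$ on $[0,1]$.
The entries of a randomly permuted list are negatively associated, and remain so after multiplication by fixed positive numbers \cite{JP83}.

\begin{theorem}[Reverse Chernoff \cite{KY15}]\label{thm:reverse}
Let $0<\beta\le\frac12$ and $\beta^2k\ge6$.
In $k$ fair coin flips, heads outnumber tails by at least $\beta k$ with probability at least $\exp(-9\beta^2k/2)$.
\end{theorem}

\section{The Game}

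Fix an oversampling rate $c$.
Every weight $w_i$ starts at $1$, and $\bv{S}:=\sum_iw_i\bv{a}_i\bv{a}_i^\top$.
A row is \emph{live} if its weight is nonzero and it has not been vetoed.
The following move is repeated for as long as the adversary wishes.

\begin{enumerate}
\item The adversary proposes a live row $i$ and a probability $p\in[\frac12,1)$ with $w_i\tau_i/p\le1/c$.
\item The referee may veto the row, which then keeps its current weight forever.
\item If there is no veto, a coin is flipped. With probability $p$ it shows heads and $w_i\leftarrow w_i/p$. Otherwise $w_i\leftarrow0$.
\end{enumerate}

The adversary sees the whole history, and wins if $(1-\epsilon)\bv{I}\preceq\bv{S}\preceq(1+\epsilon)\bv{I}$ ever fails.
Without step~2 this is the game of \cite{KPPS17}, where smaller $p$ are simulated by several moves.
The game of \cite{Pac16} is the case $p=\frac12$.
Let $V$ be the total number of vetoes.

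\begin{theorem}\label{thm:main}
Suppose that $q:=c\epsilon^2/6400\ge1$.
There is a deterministic referee, using $\Oh(d^2)$ operations per move, such that against every adversary:
\begin{enumerate}
\item[(a)] the adversary never wins;
\item[(b)] $\prob{V>0}\le3d\,2^{-q}$;
\item[(c)] $\E V\le C\epsilon^{-2}d\,2^{-q}$, and for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
V\le C\epsilon^{-2}\bigl(d\,2^{-q}+\ln(1/\delta)\bigr).
\]
\end{enumerate}
Here $C$ is an absolute constant.
\end{theorem}

If $q=(r+1)\log_2d$, then with probability at least $1-3d^{-r}$ there is no veto, so the adversary also loses the game without a referee.
Up to the constant in $c$, this is the main theorem of \cite{Pac16} and Theorem~3.1 of \cite{KPPS17}.
The other extreme gives the following.

\begin{corollary}\label{cor:linear}
Let $c=6400\epsilon^{-2}$, and let the adversary propose fair coins, in any adaptive order, until no legal proposal remains.
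The resulting weights always define a $(1\pm\epsilon)$-sparsifier.
With probability at least $1-\delta$ it has $\Oh((d+\ln(1/\delta))\epsilon^{-2})$ rows.
\end{corollary}

\begin{proof}
Each row can be doubled only finitely often, so the game ends.
Every remaining row is then vetoed or has $w_i\tau_i>1/(2c)$.
There are at most $2c\tr\bv{S}\le3cd$ rows of the second kind.
\end{proof}

\paragraph{The referee.}
Each row has a charge $s_i\in[0,\gamma]$, initially $0$.
The referee maintains
\begin{equation}\label{eq:X}
\bv{X}_\pm:=\gamma\bv{I}\mp(\bv{S}-\bv{I})+\sum_is_iw_i\bv{a}_i\bv{a}_i^\top.
\end{equation}
Given a proposal $(i,p)$, it computes
\[
\theta:=\frac1p-1\in(0,1],\qquad z:=q\,w_i\,\bv{a}_i^\top(\bv{X}_+^{-1}+\bv{X}_-^{-1})\bv{a}_i .
\]
\begin{itemize}
\item If $s_i+25z\le\gamma$, it allows the move, and on heads sets $s_i\leftarrow s_i+25\theta z$.
\item Otherwise it vetoes the row and sets $s_i\leftarrow\gamma$.
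\end{itemize}
Each move changes $\bv{X}_\pm$ by rank one, so the inverses can be updated in $\Oh(d^2)$ operations.

We will see that $\bv{X}_\pm$ stay positive definite.
The last sum in \eqref{eq:X} is at most $\gamma\bv{S}$, so this implies
\begin{equation}\label{eq:approx}
(1-\epsilon)\bv{I}\preceq\frac{1-\gamma}{1+\gamma}\bv{I}\preceq\bv{S}\preceq\frac{1+\gamma}{1-\gamma}\bv{I}\preceq(1+\epsilon)\bv{I}.
\end{equation}

\section{Bounding the Potential}

In this section $\rho>0$ and $q\ge1$ are arbitrary. For $x>0$ let
\[
\varphi(x):=\ln\bigl(1+(\rho/x)^q\bigr),\qquad g(x):=-\varphi'(x)=\frac{q}{x\,(1+(x/\rho)^q)}.
\]
Both functions are positive and decreasing, and $x^{q+1}g(x)$ is increasing.
Considering $x\ge\rho$ and $x\le\rho$ separately, we get
\begin{equation}\label{eq:g}
g(x)\le\frac qx\le\frac q\rho+2g(x).
\end{equation}

\begin{lemma}\label{lem:rankone}
Let $\bv{X}\succ0$, $z:=q\,\bv{b}^\top\bv{X}^{-1}\bv{b}$ and $h:=\bv{b}^\top g(\bv{X})\bv{b}$.
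If $|t|z\le\frac1{10}$, then $\bv{X}+t\bv{b}\bv{b}^\top\succ0$ and
\[
\tr\varphi(\bv{X}+t\bv{b}\bv{b}^\top)\le\tr\varphi(\bv{X})-th+4t^2zh.
\]
\end{lemma}

\begin{proof}
For $|u|\le|t|$ we have $\bv{X}_u:=\bv{X}+u\bv{b}\bv{b}^\top\succeq\frac9{10}\bv{X}$.
Put $h(u):=\bv{b}^\top g(\bv{X}_u)\bv{b}$, so that $\frac{d}{du}\tr\varphi(\bv{X}_u)=-h(u)$.
Let $x_j$ be the eigenvalues of $\bv{X}_u$, and $b_j$ the coordinates of $\bv{b}$ in a corresponding orthonormal eigenbasis.
The formula for the derivative of a matrix function \cite[Section~V.3]{Bha97} gives
\[
h'(u)=\sum_{j,k}g[x_j,x_k]\,b_j^2b_k^2,
\]
where $g[x,y]=(g(x)-g(y))/(x-y)$ and $g[x,x]=g'(x)$.
For $x<y$,
\[
g(x)\ge g(y)\ge g(x)(x/y)^{q+1}\ge g(x)\Bigl(1-(q+1)\frac{y-x}{y}\Bigr).
\]
Hence $|g[x,y]|\le2q\,(g(x)/y+g(y)/x)$ for all $x,y>0$, and
\[
|h'(u)|\le4q\,h(u)\,\bv{b}^\top\bv{X}_u^{-1}\bv{b}\le\tfrac{40}9z\,h(u).
\]
By Gr\"onwall's inequality $h(u)\le e^{4/9}h$, so $|h'(u)|\le8zh$.
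Taylor's theorem finishes the proof.
\end{proof}

For a pair $\bv{X}_\pm\succ0$ and a vector $\bv{b}$, define $z_\pm$ and $h_\pm$ as in Lemma~\ref{lem:rankone}, and set
\[
\Phi_{\rho,q}:=\tr\varphi(\bv{X}_+)+\tr\varphi(\bv{X}_-),\qquad z:=z_++z_-,\qquad h:=h_++h_-.
\]
By \eqref{eq:g}, $h\le z$.
Adding positive semidefinite matrices to $\bv{X}_\pm$ cannot increase $\Phi_{\rho,q}$.

Now consider a flip of a row with charge $s$, and put $\bv{b}=\sqrt{w_i}\,\bv{a}_i$.
Let $\zeta=\theta$ on heads and $\zeta=-1$ on tails.
Then $\E\zeta=0$, $\E\zeta^2=\theta$ and $\theta\le|\zeta|\le1$.
If the charge rises by $\eta$ on heads, the flip has the effect
\begin{equation}\label{eq:update}
\bv{X}_\pm\leftarrow\bv{X}_\pm+\bigl(\zeta(s\mp1)+(1+\zeta)\eta\bigr)\bv{b}\bv{b}^\top.
\end{equation}

\begin{lemma}\label{lem:flip}
Suppose that $\bv{X}_\pm\succ0$, $s\ge0$, $s+25z\le\gamma$ and $\eta\ge25\theta z$.
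Then both matrices remain positive definite under \eqref{eq:update}.
The change in $\Phi_{\rho,q}$ is at most a random variable $Y$ with
\[
|Y|\le\tfrac12,\qquad\E Y=-18\theta zh,\qquad\E Y^2\le2\theta zh.
\]
In particular, neither $\Phi_{\rho,q}$ nor $\exp(\Phi_{\rho,q})$ increases in expectation.
\end{lemma}

\begin{proof}
Since $1+\zeta\ge0$, a larger $\eta$ only helps, so assume $\eta=25\theta z$.
Then $s+\eta\le\gamma$, $\eta\le\gamma|\zeta|$ and $z\le\frac1{200}$.
The coefficient in \eqref{eq:update} is $t_\pm=\zeta(s+\eta\mp1)+\eta$, so $|t_\pm|\le\frac54|\zeta|$.
Lemma~\ref{lem:rankone} applies to both matrices, and bounds the change in $\Phi_{\rho,q}$ by
\[
Y:=-\eta h-\zeta\sum_\pm(s+\eta\mp1)h_\pm+7\zeta^2zh.
\]
We have $\E Y=(-25+7)\theta zh$ and $|Y|\le(\frac18+\frac98+\frac7{200})|\zeta|h\le\frac43|\zeta|h$.
The bounds on $|Y|$ and $\E Y^2$ follow from $h\le z$.
The last claim follows from $e^y\le1+y+y^2$ for $|y|\le1$.
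\end{proof}

\section{The Proof}

By Lemma~\ref{lem:flip}, allowed moves keep $\bv{X}_\pm$ positive definite, and a veto only enlarges them.
So \eqref{eq:approx} always holds, and it remains to count vetoes.

Take $q=c\gamma^2/400$ as in Theorem~\ref{thm:main}.
Set $\rho:=\gamma/2$, $\Phi:=\Phi_{\rho,q}$ and $B:=100q/\gamma$.
For a proposed row $i$, inequality \eqref{eq:g} and the rule $w_i\tau_i\le1/c$ give
\begin{equation}\label{eq:split}
25z\le Bw_i\tau_i+50h,\qquad Bw_i\tau_i\le\gamma/4.
\end{equation}
To track the second term, give each row an \emph{excess} $e_i$.
It starts at $0$ and grows by $50\theta h$ whenever the row's coin shows heads.
At the same moment $w_i$ grows by $\theta w_i$ and $s_i$ by $25\theta z$.
So every live row satisfies
\begin{equation}\label{eq:excess}
s_i\le Bw_i\tau_i+e_i,\qquad e_i\le2s_i\le\tfrac14.
\end{equation}
With $\alpha:=10^{-3}$, define
\[
\Psi:=\Phi+\alpha\sum_{i\text{ live}}e_i^2+\frac{\alpha\gamma^2}{16}\cdot(\text{number of vetoes so far}).
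\]
The middle sum is not weighted by $w_i$.
A flip therefore shrinks a row's old excess term in expectation, and this keeps the cost of many flips from adding up.

\begin{lemma}\label{lem:super}
The process $\exp(\Psi)$ is a supermartingale.
\end{lemma}

\begin{proof}
Condition on the history and on the proposal $(i,p)$.

\emph{The move is allowed.}
Put $x:=50h$, so that $x\le50z\le\frac14$.
Let $D$ be the change in the middle term of $\Psi$.
It equals $\alpha(2\theta e_ix+\theta^2x^2)$ with probability $p$, and $-\alpha e_i^2$ with probability $1-p=p\theta$.
Hence
\begin{align*}
\E D&=\alpha p\theta\,(2e_ix+\theta x^2-e_i^2)\le\alpha p\theta\,(3x^2-e_i^2/2),\\
\E D^2&=\alpha^2p\theta\,\bigl(\theta x^2(2e_i+\theta x)^2+e_i^4\bigr)\le\alpha^2p\theta\,(x^2+e_i^2).
\end{align*}
It follows that $\E D+2\E D^2\le4\alpha\theta x^2=10\theta h^2\le10\theta zh$.
Let $Y$ be given by Lemma~\ref{lem:flip}.
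The change in $\Psi$ is at most $Y+D$, and $|Y+D|\le1$.
Therefore
\[
\E e^{Y+D}\le1+\E Y+2\E Y^2+\E D+2\E D^2\le1+(-18+4+10)\theta zh\le1.
\]

\emph{The move is vetoed.}
We show that $\Psi$ does not increase.
Its last term grows by $\alpha\gamma^2/16$, the summand $\alpha e_i^2$ disappears, and both matrices gain $(\gamma-s_i)\bv{b}\bv{b}^\top$.

If $s_i\ge\gamma/2$, then $e_i\ge\gamma/4$ by \eqref{eq:split} and \eqref{eq:excess}.
The summand that disappears pays for the veto.

If $s_i<\gamma/2$, the veto rule gives $z>\gamma/50$.
Let $z(u)$ and $h(u)$ be the values of $z$ and $h$ after $u\bv{b}\bv{b}^\top$ is added to both matrices.
By the Sherman--Morrison formula, for $0\le u\le\gamma/2$,
\[
z(u)=\sum_\pm\frac{z_\pm}{1+uz_\pm/q}\ge\frac z{1+uz}\ge\frac\gamma{51}.
\]
Inequality \eqref{eq:split} holds for these matrices too.
So $50h(u)\ge(\frac{25}{51}-\frac14)\gamma$, and $h(u)\ge\gamma/250$.
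The derivative of $\Phi$ in $u$ is $-h(u)$.
Thus $\Phi$ falls by at least $\gamma^2/500>\alpha\gamma^2/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) was shown above.
Initially $\bv{X}_\pm=\gamma\bv{I}$, so $\Psi_0=2d\ln(1+2^{-q})\le2d\,2^{-q}$.
By Lemma~\ref{lem:super} and Jensen's inequality, both $\exp(\Psi)$ and $\Psi$ are nonnegative supermartingales.

At every time, the number of vetoes so far is at most $16\Psi/(\alpha\gamma^2)$.
Monotone convergence gives the bound on $\E V$.
Theorem~\ref{thm:ville} gives $\prob{\sup\Psi\ge\Psi_0+\ln(1/\delta)}\le\delta$, which completes (c).

For (b), Theorem~\ref{thm:ville} shows that $\Psi<\ln2$ throughout, except with probability $\Psi_0/\ln2\le3d\,2^{-q}$.
In that case all eigenvalues of $\bv{X}_\pm$ stay above $\rho$, so $25z\le Bw_i\tau_i$ at every proposal.
Summing over the earlier flips of a live row gives $s_i\le Bw_i\tau_i$.
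Hence $s_i+25z\le\gamma/2$, and no move is vetoed.
\end{proof}

\section{A Matching Lower Bound}

\begin{proposition}\label{prop:lower}
Let $\epsilon\le\frac16$ and $c\ge\epsilon^{-2}$, and let $k\ge c$ be an integer.
There are rows and an adversary with the following property.
For every referee, possibly randomized, against whom the adversary never wins, $V/k$ stochastically dominates a binomial variable with $d$ trials and success probability $\exp(-41\epsilon^2k)$.
\end{proposition}

\begin{proof}
For each $j\le d$, take a block of $2k$ copies of $\bv{e}_j/\sqrt{2k}$, where $\bv{e}_j$ is the $j$-th standard basis vector.
The adversary proposes every row once with $p=\frac12$, which is legal since $k\ge c$.
Give each block its own sequence of fair coins, used in order by its allowed moves.

Let $G_j$ be the event that heads lead by at least $3\epsilon k$ among the first $k$ coins of block $j$.
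These events are independent.
By Theorem~\ref{thm:reverse}, each has probability at least $\exp(-41\epsilon^2k)$.
On $G_j$, a $k$-th allowed move in block $j$ would make $\bv{S}_{jj}\ge1+\frac32\epsilon$.
So more than $k$ rows of that block are vetoed.
\end{proof}

With $k=\lceil c\rceil$ we get $\E V\ge\epsilon^{-2}d\,e^{-82c\epsilon^2}$ and $\prob{V=0}\le\exp(-d\,e^{-82c\epsilon^2})$.
In particular, the game without a referee needs $c=\Omega(\epsilon^{-2}\log d)$.
For $\delta\le e^{-82c\epsilon^2}$, the choice $k=\lfloor\ln(1/\delta)/(41\epsilon^2)\rfloor$ gives $V=\Omega(\epsilon^{-2}\ln(1/\delta))$ with probability at least $\delta$.
Both terms in Theorem~\ref{thm:main}(c) are therefore necessary, up to $C$ and the constant in the exponent.

\section{Application to Streaming Sparsification}\label{sec:stream}

We now drop the normalization. For $i\le T$, define
\[
\bv{M}_T:=\sum_{j\le T}\bv{a}_j\bv{a}_j^\top,\qquad\tau_i(T):=\bv{a}_i^\top\bv{M}_T^\dagger\bv{a}_i,\qquad\ell_i:=\tau_i(i).
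\]
The numbers $\ell_i$ are the online leverage scores of \cite{CMP16}.
We have $0<\tau_i(T)\le\ell_i\le1$ and $\sum_{i\le T}\tau_i(T)\le d$.

A streaming algorithm cannot run our referee, because it does not know the final matrix.
After $t$ rows it works instead with
\begin{equation}\label{eq:Xstream}
\bv{X}_\pm:=\gamma\bv{M}_t\mp(\bv{S}-\bv{M}_t)+\sum_js_jw_j\bv{a}_j\bv{a}_j^\top,\qquad
z_j:=q\,w_j\,\bv{a}_j^\top(\bv{X}_+^\dagger+\bv{X}_-^\dagger)\bv{a}_j.
\end{equation}
Here $\bv{S}=\sum_jw_j\bv{a}_j\bv{a}_j^\top$, and both sums run over the stored rows.
It spends charges according to a fixed schedule with a parameter $L\ge1$:
\[
\eta(k):=\frac{\gamma}{3L\,(1+|k|/L)^2},\qquad\sum_{k\in\mathbb{Z}}\eta(k)\le\frac{\gamma(1+2L)}{3L}\le\gamma.
\]
Figure~\ref{fig:alg} gives the algorithm.
Its memory consists of $\bv{M}_t$, the stored rows, and three numbers per stored row.

\begin{figure}[ht]
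\centering
\fbox{\begin{minipage}{6in}
$\tilde{\bv{A}}=\textsc{Charged-Sample}(\bv{A},\epsilon,L,r)$, where $\epsilon\in(0,\frac12)$ and $L,r\ge1$.
\begin{enumerate}
\item Set $\gamma:=\epsilon/4$ and $q:=4r+4$.
\item For $t=1,\dots,n$:
\begin{enumerate}
\item Compute $\bv{M}_t$ and $\ell_t$. Store $\bv{a}_t$ with $w_t:=1$, $s_t:=0$ and $k_t:=\lfloor\log_2(L\ell_t/\gamma^2)\rfloor$.
\item While some stored row $j$ has $25z_j\le\eta(k_j)$, flip a fair coin for it:
\begin{enumerate}
\item On tails, discard the row.
\item On heads, set $w_j\leftarrow2w_j$, $s_j\leftarrow s_j+\eta(k_j)$, and then $k_j\leftarrow k_j+1$.
\end{enumerate}
\end{enumerate}
\item Return the matrix with rows $\sqrt{w_j}\,\bv{a}_j$, for all stored $j$.
\end{enumerate}
\end{minipage}}
\caption{Resparsification with charges. The scores $z_j$ are recomputed after every change.}
\label{fig:alg}
\end{figure}

Below, $C_r$ denotes a constant that depends only on $r$ and may change from line to line.

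\begin{theorem}\label{thm:stream}
For every stream and every outcome of the coins, the rows stored by \textsc{Charged-Sample} form a $(1\pm\epsilon)$-sparsifier of the rows read so far.
If the stream is fixed in advance, then for each $T$, with probability at least $1-5d^{-r}$, the number of rows stored after iteration $T$ is at most
\[
C_rL\epsilon^{-2}(d+\Gamma_T),\qquad\text{where}\quad\Gamma_T:=\sum_{i\le T}\ell_i^{\frac1{L+1}}\,\tau_i(T)^{\frac L{L+1}}.
\]
\end{theorem}

\begin{proof}
\emph{Correctness.}
We claim that $\bv{X}_\pm$ are always positive definite on the range of $\bv{M}_t$; they vanish on its kernel.
An arrival adds $\gamma\bv{a}_t\bv{a}_t^\top$ to both, which preserves this.
A row uses each $\eta(k)$ at most once, so at a flip $s_j+25z_j\le s_j+\eta(k_j)\le\gamma$.
Lemma~\ref{lem:flip} with $\theta=1$ proves the claim.
As in \eqref{eq:approx}, $(1-\epsilon)\bv{M}_t\preceq\bv{S}\preceq(1+\epsilon)\bv{M}_t$.
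This also bounds the weights, so the inner loop terminates.

\emph{The barriers at time $T$.}
Following \cite{Pac16,KPPS17}, we count rows that have not yet arrived as already present.
For $t\le T$ let $\widehat{\bv{X}}_\pm:=\bv{X}_\pm+\gamma(\bv{M}_T-\bv{M}_t)$.
Restrict to the range of $\bv{M}_T$ and change coordinates so that $\bv{M}_T=\bv{I}$.
No score is affected.

The matrices $\widehat{\bv{X}}_\pm$ start at $\gamma\bv{I}$, are unchanged by arrivals, and follow \eqref{eq:update} at flips.
For a stored row we have $\bv{a}_j^\top\widehat{\bv{X}}_\pm^{-1}\bv{a}_j\le\bv{a}_j^\top\bv{X}_\pm^\dagger\bv{a}_j$, because $\widehat{\bv{X}}_\pm\succeq\bv{X}_\pm$ and $\bv{a}_j$ lies in the range of $\bv{X}_\pm$.
So Lemma~\ref{lem:flip} applies to $\widehat{\bv{X}}_\pm$ for every $\rho$ and every exponent in $[1,q]$.

Take $\rho:=\gamma d^{-1/4}$.
Initially $\Phi_{\rho,q}\le2d^{-r}$ and $\Phi_{\rho,2}\le2\sqrt d$.
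Apply Theorem~\ref{thm:ville} to $\Phi_{\rho,q}$ and to $\exp(\Phi_{\rho,2})$.
Except with probability $3d^{-r}+e^{-r\sqrt d}\le4d^{-r}$, after iteration $T$ we have
\[
\Phi_{\rho,q}<\ln2,\qquad\Phi_{\rho,2}\le(2+r)\sqrt d.
\]
At that point $\widehat{\bv{X}}_\pm=\bv{X}_\pm$.
By the first bound, each eigenvalue $x$ exceeds $\rho$, and so $(\rho/x)^2\le2\ln(1+(\rho/x)^2)$.
The second bound now gives
\begin{equation}\label{eq:trace}
\tr\bv{X}_+^{-2}+\tr\bv{X}_-^{-2}\le2(2+r)d/\gamma^2.
\end{equation}

\emph{Counting the rows.}
For a stored row let $v_j:=w_j\bv{a}_j^\top(\bv{X}_+^{-2}+\bv{X}_-^{-2})\bv{a}_j$.
Since $\bv{S}\preceq\frac32\bv{I}$, \eqref{eq:trace} gives $\sum_jv_j\le C_rd/\gamma^2$.
So at most $C_rLd/\gamma^2$ rows have $v_j>1/L$.

Consider any other stored row, and write $k:=k_j$ and $R_j:=\ell_j/\tau_j(T)\ge1$.
The inner loop has stopped, so $z_j>\eta(k)/25$.
By Cauchy--Schwarz, $z_j^2\le2q^2w_j\tau_j(T)v_j$.
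By the definition of $k_j$,
\begin{equation}\label{eq:level}
2^k\le w_jL\ell_j/\gamma^2<2^{k+1}.
\end{equation}
Combining these three facts with $v_j\le1/L$, we obtain
\[
R_j\le C_r\,2^k(1+|k|/L)^4.
\]
The right side is at most $C_r2^{k(L+1)/L}$ if $k\ge0$, and at most $C_r2^{k/2}$ if $k<0$.
In both cases $2^k\ge R_j^{L/(L+1)}/C_r$.
By \eqref{eq:level}, $w_j\ge W_j$, where
\[
\frac1{W_j}:=C_rL\gamma^{-2}\,\ell_j^{\frac1{L+1}}\tau_j(T)^{\frac L{L+1}}.
\]

The numbers $W_j$ depend only on the stream.
Give every row its own sequence of coins, and let $H_j$ be the number of heads before its first tail.
Then $w_j\le2^{H_j}$.
The events $2^{H_j}\ge W_j$ are independent and have probability at most $1/W_j$.
By Theorem~\ref{thm:chernoff}, at most $C_rL\gamma^{-2}\Gamma_T+r\ln d$ of them occur, except with probability $d^{-r}$.
\end{proof}

\begin{corollary}\label{cor:stream}
For each $T$, each of the following bounds on the number of stored rows holds with probability at least $1-8d^{-r}$.
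\begin{enumerate}
\item[(a)] If $\Lambda\ge\max(d,\sum_i\ell_i)$ and $L=1+\ln(\Lambda/d)$, the number is at most $C_rd\epsilon^{-2}(1+\ln(\Lambda/d))$.
\item[(b)] If the rows of an arbitrary real matrix arrive in uniformly random order and $L=1$, the number is at most $C_rd\epsilon^{-2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), H\"older's inequality gives $\Gamma_T\le d(\Lambda/d)^{1/(L+1)}\le ed$.

For (b), it suffices to show that $\Gamma_T\le C_rd$ except with probability $3d^{-r}$.
Condition on the set of the first $T$ rows, and put $\beta:=1/(4r)$. Then
\[
2\Gamma_T\le\sum_{i\le T}\ell_i\,(i/T)^\beta+\sum_{i\le T}\tau_i(T)\,(T/i)^\beta.
\]
Reveal the rows from position $T$ backwards.
Row $i$ is uniform among the $i$ rows left, so the conditional mean of $\ell_i$ is at most $d/i$.
The conditional means in the first sum therefore total at most $d/\beta$.
By Theorem~\ref{thm:chernoff}, that sum is at most $2d/\beta+r\ln d$, except with probability $d^{-r}$.

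In the second sum, $\E\tau_i(T)\le d/T$.
For $u\le T$, the terms with $i\le u$ thus have total mean at most $d(u/T)^{1-\beta}/(1-\beta)\le2d\sqrt{u/T}$.
Take $u=Td^{-2r}$.
By Markov's inequality these terms total at most $2d$, except with probability $d^{-r}$.
The other terms lie in $[0,\sqrt d\,]$, are negatively associated, and have total mean at most $2d$.
By Theorem~\ref{thm:chernoff} they total at most $4d+r\sqrt d\ln d\le(4+r)d$, except with probability $d^{-r}$.
\end{proof}

It is known that $\sum_i\ell_i=\Oh(d\log n)$ for integer entries bounded by a polynomial in $n$.
In general $\sum_i\ell_i=\Oh(d\log(2\kappa))$, where $\kappa=\norm{\bv{A}}\max_i\|\bv{A}_i^\dagger\|$ and $\bv{A}_i$ consists of the first $i$ rows (\cite{CMP16,WY22}; see \cite[Theorem~3.1]{GKPZZ26}).
So, given a bound on $n$ or $\kappa$, part (a) yields $\Oh(d\epsilon^{-2}\log\log n)$ and $\Oh(d\epsilon^{-2}\log\log(4\kappa))$ rows, respectively.

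During an iteration the algorithm holds at most one row more than it did after the previous one.
When $n$ is polynomial in $d$, a union bound over $T$ with a large constant $r$ shows that, with high probability, the bounds of Corollary~\ref{cor:stream} hold throughout the stream.
Whether $\Oh(d\epsilon^{-2})$ rows suffice for every matrix in every order is left open here.

\begin{thebibliography}{GKPZZ26}
\small

\bibitem[ALO15]{ALO15}
Z.~Allen-Zhu, Z.~Liao and L.~Orecchia.
Spectral sparsification and regret minimization beyond matrix multiplicative updates. \emph{STOC}, 2015.

\bibitem[Bha97]{Bha97}
R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem[BLV22]{BLV22}
N.~Bansal, A.~Laddha and S.~Vempala.
A unified approach to discrepancy minimization. \emph{APPROX/RANDOM}, 2022.

\bibitem[BSS12]{BSS12}
J.~Batson, D.~Spielman and N.~Srivastava.
Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41(6), 2012.

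\bibitem[CMP16]{CMP16}
M.~Cohen, C.~Musco and J.~Pachocki.
Online row sampling. arXiv:1604.05448, 2016.

\bibitem[CWXZ25]{CWXZ25}
V.~Cohen-Addad, D.~Woodruff, S.~Xie and S.~Zhou.
Nearly space-optimal graph and hypergraph sparsification in insertion-only data streams. arXiv:2510.18180, 2025.

\bibitem[GK19]{GK19}
M.~Gohda and N.~Kakimura.
Online spectral approximation in random order streams. arXiv preprint, 2019.

\bibitem[GKPZZ26]{GKPZZ26}
G.~Goranci, R.~Kyng, M.~Probst Gutenberg, Y.~Zhao and G.~Z\"ocklein.
An online sparsification algorithm from the book. arXiv:2607.23098, 2026.

\bibitem[JP83]{JP83}
K.~Joag-Dev and F.~Proschan.
Negative association of random variables with applications. \emph{Ann. Statist.} 11(1), 1983.

\bibitem[KL13]{KL13}
J.~Kelner and A.~Levin.
Spectral sparsification in the semi-streaming setting. \emph{Theory Comput. Syst.} 53(2), 2013.

\bibitem[KPPS17]{KPPS17}
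R.~Kyng, J.~Pachocki, R.~Peng and S.~Sachdeva.
A framework for analyzing resparsification algorithms. \emph{SODA}, 2017. arXiv:1611.06940.

\bibitem[KY15]{KY15}
P.~Klein and N.~Young.
On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. \emph{SIAM J. Comput.} 44(4), 2015.

\bibitem[LS15]{LS15}
Y.~T.~Lee and H.~Sun.
Constructing linear-sized spectral sparsification in almost-linear time. \emph{FOCS}, 2015.

\bibitem[Pac16]{Pac16}
J.~Pachocki.
Analysis of resparsification. arXiv:1605.08194, 2016.

\bibitem[RR26]{RR26}
V.~Reis and T.~Rothvoss.
Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.

\bibitem[SS11]{SS11}
D.~Spielman and N.~Srivastava.
Graph sparsification by effective resistances. \emph{SIAM J. Comput.} 40(6), 2011.

\bibitem[ST18]{ST18}
N.~Srivastava and L.~Trevisan.
An Alon--Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. \emph{SODA}, 2018.

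\bibitem[SV26]{SV26}
G.~Smirnov and R.~Vershynin.
Random sets are close to low-discrepancy sets. arXiv:2607.12263, 2026.

\bibitem[WWXZ26]{WWXZ26}
L.~Wang, D.~Woodruff, S.~Xie and S.~Zhou.
Space-optimal streaming algorithms via efficient encodings. arXiv:2611.40650, 2026.

\bibitem[WY22]{WY22}
D.~Woodruff and T.~Yasuda.
High-dimensional geometric streaming in polynomial space. \emph{FOCS}, 2022.

\end{thebibliography}

\end{document}
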